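# The optimal convergence rate of black-box Newton-type methods for the strongly monotone linear complementarity problem in $L^2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A method has genuine superlinear convergence if it converges superlinearly in the number of linear systems solved. We study whether this is possible for linear complementarity problems with a bounded operator on $L^2$. The methods considered learn about the operator only by solving linear systems, finitely many per round. For three classes of strongly monotone operators, including proximal point subproblems, we prove that in infinite dimensions no deterministic method improves the worst-case error bound of the Peaceman–Rachford iteration, even by a constant factor. In $R^n$, with a bounded number of systems per round, the same linear rate is asymptotically optimal for the first $o(n/\log n)$ rounds. In $\ell^2$, the lower bound also holds for randomized methods, at a strictly complementary solution, when the systems are solved to arbitrarily small positive tolerances. Conversely, we give a method whose rate is at most the essential norm of the Cayley transform of the operator. It needs either strong monotonicity, or monotonicity with a local error bound and a strictly complementary limit. Thus, on the strongly monotone self-adjoint operators with essential spectrum in a given interval, a deterministic method with genuine superlinear convergence exists if and only if the interval is a point.

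**Key words:** Linear complementarity problem, genuine superlinear convergence, semismooth Newton method, oracle complexity, essential spectrum.

**AMS:** 47H05, 49M15, 90C33, 90C60

## 1 Introduction

Let $H=L^2(\Omega)$ be the real $L^2$ space of a measure space, for example $R^n$ or $\ell^2$. Given a bounded monotone linear operator $M$ on $H$ and $q\in H$, the linear complementarity problem (LCP) asks for $x\in H$ with

$$x\ge0,\qquad F(x):=Mx+q\ge0,\qquad \langle x,F(x)\rangle=0 .$$

Yamashita and Fukushima [20] stressed that a fast outer iteration is useful only if its subproblems are cheap. For monotone nonlinear problems in $R^n$, they showed that a proximal point algorithm converges superlinearly while eventually taking one Newton step per subproblem. They assumed a local error bound and strict complementarity. Dan, Yamashita and Fukushima [5] removed the second assumption. Lee and Wright [11] treat Hölderian error bounds, with linearized generalized equations as subproblems.

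The analysis in [20] depends on the dimension, as do the iteration bounds of interior point methods (see [13] for recent ones). In function space, the standard results on semismooth Newton methods [9, 18] use additional structure, typically $M=\gamma I+K$ with $K:L^2\to L^p$ and $p>2$. They do not tell us whether a different method could converge superlinearly for every well-conditioned $M$.

We show that no black-box method can, and we find the best possible rate. In one *round*, a method may solve any finite coupled linear system that involves $M$, $M^*$ and operators of its own choice. All other computation is free. For self-adjoint operators with spectrum in $[\mu,L]$, where $0<\mu<L$, put

$$\rho=\frac{\sqrt L-\sqrt\mu}{\sqrt L+\sqrt\mu}.$$

The Peaceman–Rachford iteration [12] solves one system per round, always with the same operator, and reduces a primal–dual error by $\rho^k$ in $k$ rounds. Our results are as follows.

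- If $\dim H=\infty$, then for every deterministic method and every $\varepsilon>0$ there is a single problem on which the relative error is at least $(1-\varepsilon)\rho^k$ for all $k$ (Theorem 4.1).
- In $R^n$, with a bounded number of systems per round, no deterministic method has an asymptotically better rate during the first $o(n/\log n)$ rounds (Theorem 4.2). This range is nearly the largest possible, since $n$ rounds reveal $M$.
- In $\ell^2$, neither randomization nor strict complementarity helps, provided the systems are solved to positive tolerances, however small (Theorem 4.3).
- The rate $\rho$ is still attained when only the *essential* spectrum lies in $[\mu,L]$ (Theorem 3.2 and Corollary 4.1). This needs strong monotonicity, or else the error bound and strict complementarity assumptions of [20].

The lower bounds also hold, with matching constants $\rho$, for two non-self-adjoint classes. They concern black-box access only, and say nothing about methods that inspect the entries of $M$ or exploit further structure.

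Lower bounds are known for oracles that return matrix–vector products [6, 10, 15], values of a contraction [17], or Hessians of a nonquadratic function [2]. The closest in spirit is [2], but it hides an unknown nonlinearity. Here the nonlinearity is known, and linear equations in the unknown operator are solved in one round. Lower bounds such as [1] apply to path-following methods. The tightness results in [7, 8] concern the splitting iteration itself.

We borrow the resisting oracle of Nemirovsky and Yudin [16], and chains of orthogonal vectors like those in [10, 17]. The new point is a parity argument that stops a linear system from passing more than one link of the chain. The role of the essential spectrum parallels the superlinear convergence of conjugate gradients for compact perturbations of the identity [19].

Section 2 collects preliminaries and defines the methods. Section 3 presents the algorithm, and Section 4 proves the lower bounds.

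All operators are bounded. The operations $|x|$, $[x]_+$ and $\min$ are pointwise, $1\{\cdot\}$ is an indicator function, and $(p\otimes\omega)x:=\langle\omega,x\rangle p$. The *rate* of a sequence $\{z^k\}$ approximating $z^*$ is $\limsup\|z^k-z^*\|^{1/k}$. Superlinear convergence means rate $0$.

## 2 Preliminaries

### 2.1 Mathematical concepts

An operator $M$ is *monotone* if $\langle x,Mx\rangle\ge0$ for all $x$. It is *strongly monotone with modulus* $\mu>0$ if $M-\mu I$ is monotone. The *essential norm* of an operator $A$ is $\|A\|_e:=\inf\{\|A-K\| : K\text{ compact}\}$.

**Definition 2.1.** *The Hausdorff measure of noncompactness $\chi(b_j)$ of a bounded sequence $\{b_j\}\subset H$ is the infimum of all $\delta$ such that finitely many balls of radius $\delta$ cover the sequence.*

The function $\chi$ is a seminorm on bounded sequences. It vanishes on relatively compact sequences, and $\chi(b_j)\le\limsup\|b_j\|$.

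**Lemma 2.1.** *Let $\{b_j\}$ be bounded.*

(a) *$\chi(Ab_j)\le\|A\|_e\,\chi(b_j)$ for every operator $A$.*

(b) *If the maps $\Phi_j:H\to H$ are nonexpansive and $\{\Phi_j(f)\}$ converges for every $f$, then $\chi(\Phi_j(b_j))\le\chi(b_j)$.*

(c) *If $\alpha_j:\Omega\to[0,\infty]$ are measurable and $\alpha_j\to\infty$ a.e., then $\limsup\|b_j1\{\alpha_j\le|b_j|\}\|\le2\chi(b_j)$.*

**Proof.** For (a), write $A=(A-K)+K$ with $K$ compact. For the other parts, let $\delta>\chi(b_j)$ and choose a finite set $\mathcal F$ such that each $b_j$ is within $\delta$ of some $f\in\mathcal F$. Then $\Phi_j(b_j)$ is within $\delta$ of the relatively compact set $\{\Phi_i(f): i\ge1,\ f\in\mathcal F\}$, which proves (b).

At each point of $\Omega$, either $|b_j|\le2|b_j-f|$ or $|b_j|\le2|f|$. Hence

$$|b_j|1\{\alpha_j\le|b_j|\}\le2|b_j-f|+2|f|1\{\alpha_j\le2|f|\}.$$

For each $f\in\mathcal F$, the last term tends to $0$ in $H$ by dominated convergence. This proves (c). □

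We also use the Borsuk–Ulam theorem [14]: *every continuous odd map from the unit sphere of $R^s$ into $R^{s'}$, where $s'<s$, has a zero.*

### 2.2 Reformulation of LCP

For monotone $M$ and $\gamma>0$, the Cayley transform and its inverse are

$$A:=(\gamma I-M)(\gamma I+M)^{-1},\qquad M=\gamma(I-A)(I+A)^{-1}. \tag{1}$$

Let $0<\mu<L$. We consider three classes of operators, each with constants $\gamma$, $\rho$ and $\sigma$.

| Class | Condition on $M$ | $\gamma$ | $\rho$ | $\sigma$ |
|---|---|---|---|---|
| (C1) | self-adjoint, spectrum in $[\mu,L]$ | $\sqrt{\mu L}$ | $\frac{\sqrt L-\sqrt\mu}{\sqrt L+\sqrt\mu}$ | $1$ |
| (C2) | $M-\mu I$ monotone, $\lVert M\rVert\le L$ | $L$ | $\sqrt{\frac{\gamma-\mu}{\gamma+\mu}}$ | $-1$ |
| (C3) | $M-\mu I$ monotone, $\lVert M-\mu I\rVert\le L$ | $\sqrt{L^2+\mu^2}$ | $\sqrt{\frac{\gamma-\mu}{\gamma+\mu}}$ | $-1$ |

Class (C3) consists of the operators of proximal point subproblems with parameter $\mu$. Contraction estimates like part (b) below are well known [7, 8, 12].

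**Lemma 2.2.**

(a) *If $M$ is monotone, then $\|A\|\le1$. If $M$ is strongly monotone, then $\|A\|<1$.*

(b) *If $M$ belongs to one of the three classes, then $\|A\|\le\rho$.*

(c) *If $A^*=\sigma A$ and $\|A\|\le\rho$, then the operator $M$ in (1) belongs to the corresponding class.*

**Proof.** Let $\|x\|=1$, $t=\langle x,Mx\rangle$ and $v=(\gamma I+M)x$. Then

$$\frac{\|Av\|^2}{\|v\|^2}=\frac{1-\xi}{1+\xi},\qquad \xi:=\frac{2\gamma t}{\gamma^2+\|Mx\|^2}. \tag{2}$$

This gives (a). For (C1), parts (b) and (c) follow from the spectral theorem.

For the other two classes, (2) shows that $\|A\|\le\rho$ if and only if $\xi\ge\mu/\gamma$ for all unit vectors $x$. This inequality is clear in (C2). In (C3) we have $\|Mx\|^2\le L^2+2\mu t-\mu^2$ and $t\ge\mu$, so $\xi\ge\gamma t/(L^2+\mu t)\ge\mu/\gamma$.

Conversely, suppose that $A^*=-A$ and $\|A\|\le\rho$. Then $M/\gamma$ is orthogonal, so $\|Mx\|=\gamma$ and $t=\gamma\xi\ge\mu$. It follows that $\|Mx-\mu x\|^2\le\gamma^2-\mu^2$. This proves (c) for (C2) and (C3). □

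Dividing $M$ and $q$ by $\gamma$ changes neither the solutions nor $A$. We therefore take $\gamma=1$ in what follows. Define

$$T(z):=A(|z|-q)-q=2(I+M)^{-1}(|z|-q)-|z|,\qquad r(z):=\|T(z)-z\|, \tag{3}$$

and let $Z$ be the set of fixed points of $T$. The map $T$ has Lipschitz constant $\|A\|\le1$. Hence $Z$ is closed and convex, and $r(z)\le2\,\mathrm{dist}(z,Z)$.

**Assumption 1.** The solution set $\bar X$ is nonempty, and there is $\kappa_0$ such that $\mathrm{dist}(x,\bar X)\le\kappa_0\|\min\{x,F(x)\}\|$ whenever the right-hand side is small enough.

It is well known that this assumption holds when $M$ is strongly monotone.

**Lemma 2.3.** *Let $M$ be monotone.*

(a) *The map $x\mapsto x-F(x)$ is a bijection from $\bar X$ to $Z$, with inverse $z\mapsto[z]_+$.*

(b) *Let $z'=(z+T(z))/2$. Then $r(T(z))\le r(z)$, $r(z')\le r(z)$, and*

$$\|z'-\bar z\|^2\le\|z-\bar z\|^2-r(z)^2/4\quad\text{for all }\bar z\in Z. \tag{4}$$

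(c) *Under Assumption 1, there is $\kappa\ge1$ such that $\mathrm{dist}(z,Z)\le\kappa r(z)$ whenever $r(z)$ is small enough.*

**Proof.** By (3), $T(z)=z$ is equivalent to $(I+M)[z]_+=|z|-q$, that is, to $F([z]_+)=[-z]_+$. This proves (a). Part (b) follows from nonexpansiveness and the parallelogram law.

For (c), put $x=(I+M)^{-1}(|z|-q)$. Then $x+F(x)=|z|$ and $x-F(x)=T(z)$. Thus $\min\{x,F(x)\}=(|z|-|T(z)|)/2$, which has norm at most $r(z)/2$. Now use $\mathrm{dist}(z,Z)\le r(z)+\|I-M\|\,\mathrm{dist}(x,\bar X)$. □

We call $z^*\in Z$ *nondegenerate* if $z^*\ne0$ a.e. This is strict complementarity of $x^*=[z^*]_+$.

The iteration $z^{k+1}=T(z^k)$ is the Peaceman–Rachford method, known for LCP as the modulus method [3]. On each of the three classes it satisfies

$$\|z^k-z^*\|\le\rho^k\|z^0-z^*\|. \tag{5}$$

### 2.3 Newton-type methods

An operator on $H$ acts on $H^\nu$ componentwise.

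**Definition 2.2.** *A deterministic Newton-type method on a set $\mathcal M$ of operators is given $q$ and $z^0$, but not $M\in\mathcal M$. In round $k=1,2,\dots$, it chooses a finite width $\nu$, operators $B,C,C'$ on $H^\nu$, and $f\in H^\nu$. It receives $(d,Md,M^*d)$, where*

$$(B+CM+C'M^*)d=f, \tag{6}$$

*and it then outputs a point $z^k$. Its choices and outputs are arbitrary functions of the information received so far. We require that the operator in (6) be invertible whenever the method is run on a member of $\mathcal M$.*

Width one covers products with $M$ and $M^*$. It also covers the systems $(D_a+D_bM)d=f$ with diagonal $D_a,D_b$ that occur in [20] and in active set, smoothing and interior point methods. Width two covers Levenberg–Marquardt steps. Larger widths allow many systems to be solved in parallel, or to be fed linearly into one another.

**Remark 2.1.** Approximating $x^*$ and approximating $z^*$ lead to the same optimal rate. Indeed, $\|[z^k]_+-x^*\|\le\|z^k-z^*\|$. Conversely, a method that has $x^k$ after round $k$ can widen round $k+1$ by one and output $z^{k+1}=x^k-F(x^k)$. Its error is then at most $\|I-M\|\,\|x^k-x^*\|$.

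Suppose that $A^*=\sigma A$ and $\|A\|<1$. In (6), substitute

$$d=(I+A)v',\qquad Md=(I-A)v',\qquad M^*d=(I-\sigma A)v'',$$

and add the equation $(I+A)v'=(I+\sigma A)v''$. With $v=(v',v'')$ and new data $B,C,f$ that do not depend on $A$, we obtain the system

$$(B+CA)v=f,\qquad v\in H^{2\nu}. \tag{7}$$

It is invertible exactly when (6) is, and $(v,Av)$ determines the answer to (6).

## 3 Algorithm and its convergence properties

In this section $M$ is monotone and $\rho_e:=\|A\|_e$. Peaceman–Rachford steps contract the noncompact part of the error by $\rho_e$. We use an occasional Newton step to remove the compact part.

**Procedure 1.** (A cycle of length $m$ from $z$)

**Step 1:** Compute $y:=T^m(z)$. Set $c:=1/m!$. Let $D$ be multiplication by $1$ where $y\ge0$ and by $-1$ elsewhere.

**Step 2:** Compute the solution $w$ of

$$w+c(w-y)=A(Dw-q)-q. \tag{8}$$

**Step 3:** Compute $r(y)$ and $r(w)$.

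Equation (8) is one Newton step for a proximal regularization of $z=T(z)$, in the spirit of [20]. It is equivalent to

$$\big((1+c)I-AD\big)(w-y)=T(y)-y, \tag{9}$$

so $w$ exists and $\|w-y\|\le r(y)/c$. To compute it, put $D_a=(1+c)I-D$ and $D_b=(1+c)I+D$, solve $(D_a+D_bM)x=cDy-D_bq$, and set $w=D(x+F(x))$. A cycle thus takes $m+3$ rounds of width one.

The following algorithm searches for a suitable cycle length, so it does not need to know $\rho_e$.

**Algorithm 1**

**Step 1:** Set $z:=z^0$ and $\ell:=1$.

**Step 2:** (Start of epoch $\ell$.) Repeat $z:=(z+T(z))/2$ a total of $\ell$ times. List the pairs $(\beta,m)\in\{1/\ell,2/\ell,\dots,1\}\times\{1,\dots,\ell\}$ in order of nondecreasing $\beta$, and select the first.

**Step 3:** Apply Procedure 1. Set $z':=w$ if $r(w)\le r(y)$ and $\|w-y\|\le\ell^{-6}$, and set $z':=y$ otherwise. If $r(z')>\beta^{m+3}r(z)$, declare a failure and select the next pair. Set $z:=z'$.

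**Step 4:** If the cycles of this epoch have used fewer than $\ell^4$ rounds, go to Step 3. Otherwise set $\ell:=\ell+1$ and go to Step 2.

Let $z^k$ be the value of $z$ after $k$ rounds. By Lemma 2.3 (b), $r(z^k)$ is nonincreasing. In particular, a pair with $\beta=1$ never fails, so the list is never exhausted.

**Theorem 3.1.** *Let $M$ be monotone and let Assumption 1 hold. Then $\{z^k\}$ converges in norm to some $z^*\in Z$. Moreover, there is $\vartheta<1$ such that $r(z)=O(\vartheta^\ell)$ during the cycles of epoch $\ell$.*

**Proof.** The accepted Newton corrections $w-y$ have total length at most $\sum_\ell\ell^4\ell^{-6}<\infty$. No other step increases the distance to any point of $Z$. Hence there are $\delta_k\to0$ such that

$$\|z^{k'}-\bar z\|\le\|z^k-\bar z\|+\delta_k\qquad(k'\ge k,\ \bar z\in Z). \tag{10}$$

So $\mathrm{dist}(z^k,Z)$ is bounded, and (4) gives $r(z)=O(\ell^{-1/2})$ after Step 2. Lemma 2.3 (c) therefore applies eventually. From then on, by (4), every averaged step multiplies $\mathrm{dist}(z,Z)$ by at most $\vartheta:=(1-1/(4\kappa^2))^{1/2}$. This proves the second assertion.

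Finally, (10) gives $\|z^{k'}-z^k\|\le2\,\mathrm{dist}(z^k,Z)+\delta_k\to0$. So the sequence converges to a point of $Z$. □

**Lemma 3.1.** *Let Assumption 1 hold, $\rho_e<1$ and $z^*\in Z$. Suppose that $M$ is strongly monotone or that $z^*$ is nondegenerate. Then there is a constant $C_0$ such that, for every $m$, Procedure 1 satisfies*

$$\limsup_{z\to z^*,\ z\notin Z}\frac{r(w)}{r(z)}\le C_0\,(c+\rho_e^m).$$

**Proof.** Take a sequence $z_j\to z^*$ that realizes the upper limit, with associated $y_j,D_j,w_j$. Let $\bar z_j$ be the projection of $z_j$ onto $Z$, and put

$$t_j=\|z_j-\bar z_j\|,\qquad a_j=\frac{\bar z_j}{t_j},\qquad b_j=\frac{y_j-\bar z_j}{t_j},\qquad d_j=\frac{w_j-y_j}{t_j}.$$

Since $t_j\le\kappa r(z_j)$ eventually, it suffices to bound $\limsup r(w_j)/t_j$. We have $t_j\to0$ and $\|b_j\|\le1$. After passing to a subsequence, $\bar z_j\to z^*$ and $y_j\to z^*$ a.e.

Where $z^*\neq0$, the values $a_j$ tend a.e. to $\pm\infty$, with the sign of $z^*$. Where $z^*=0$, we have $a_j=0$ a.e., because either $Z=\{z^*\}$ or this set is null. By dominated convergence, the nonexpansive maps $\Phi_j(f)=|a_j+f|-|a_j|$ satisfy the hypothesis of Lemma 2.1 (b). The vector $b_j$ results from applying $A\Phi_j$ to a unit vector $m$ times. Therefore

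$$\chi(b_j)\le\rho_e^m. \tag{11}$$

Let $s_j=D_ja_j-|a_j|$. Since $D_j$ is the sign of $a_j+b_j$, we have $|s_j|\le2|b_j|1\{0<|a_j|\le|b_j|\}$. Apply Lemma 2.1 (c), with $\alpha_j=|a_j|$ where $z^*\ne0$ and $\alpha_j=\infty$ elsewhere. This gives

$$\limsup\|s_j\|\le4\rho_e^m. \tag{12}$$

Next, $(T(y_j)-y_j)/t_j=A(D_jb_j+s_j)-b_j$, so (9) becomes

$$\big((1+c)I-AD_j\big)(d_j+b_j)=cb_j+As_j. \tag{13}$$

If $M$ is strongly monotone, then

$$r(w_j)/t_j\le2\|d_j+b_j\|\le\frac{2(c+\|s_j\|)}{1-\|A\|},$$

and (12) completes the proof.

Now let $z^*$ be nondegenerate. By (13), $c\|d_j\|\le2c+\|s_j\|$. The operators $D_j$ converge strongly, so Lemma 2.1 and (11)–(13) give

$$(1+c)\chi(d_j+b_j)\le\rho_e\chi(d_j+b_j)+5\rho_e^m .$$

Hence $\chi(d_j)\le6\rho_e^m/(1-\rho_e)$. By (8),

$$T(w_j)-w_j=c(w_j-y_j)+A(|w_j|-D_jw_j).$$

Where $|w_j|\ne D_jw_j$, we have $|w_j-y_j|=|w_j|+|y_j|$. Thus

$$0\le(|w_j|-D_jw_j)/t_j\le2|d_j|\,1\{|y_j|/t_j\le|d_j|\}.$$

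Since $|y_j|/t_j\to\infty$ a.e., Lemma 2.1 (c) yields

$$\limsup r(w_j)/t_j\le2c+4\rho_e^m+\frac{24\rho_e^m}{1-\rho_e}.\qquad\square$$

**Theorem 3.2.** *Let $M$ be monotone and let Assumption 1 hold. Suppose that $M$ is strongly monotone or that the limit $z^*$ is nondegenerate. Then Algorithm 1, which solves one linear system per round, satisfies*

$$\limsup_{k\to\infty}\|z^k-z^*\|^{1/k}\le\|A\|_e .$$

**Proof.** We may assume $\rho_e<1$. Fix $\beta_0\in(\rho_e,1)$, and choose $m_0$ with $C_0(1/m_0!+\rho_e^{m_0})<\beta_0^{m_0+3}$.

Let $\ell$ be large. By Theorem 3.1, every cycle of length $m_0$ in epoch $\ell$ has $\|w-y\|\le m_0!\,r(z)\le\ell^{-6}$. By Lemma 3.1, it then has $r(z')\le r(w)\le\beta_0^{m_0+3}r(z)$. (This is trivial if $z\in Z$.) So the pair $(\lceil\ell\beta_0\rceil/\ell,m_0)$ cannot fail, and every cycle of the epoch uses $\beta\le\beta_0+1/\ell$.

Failed cycles take at most $\ell^2(\ell+3)$ rounds. Thus epoch $\ell$ takes $\ell^4+O(\ell)$ rounds and multiplies $r$ by at most

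$$(\beta_0+1/\ell)^{\ell^4-\ell^2(\ell+3)}.$$

Round $k$ lies in an epoch $\ell=O(k^{1/5})$, so completed epochs account for $k-o(k)$ rounds. Hence $\limsup r(z^k)^{1/k}\le\beta_0$.

Finally, $\|z^{k+1}-z^k\|\le(\ell+\ell!)\,r(z^k)=e^{o(k)}r(z^k)$. Summing these inequalities shows that $\{z^k\}$ has rate at most $\beta_0$. Now let $\beta_0\downarrow\rho_e$. □

If $A$ is compact, the convergence is superlinear. In $R^n$ this is the kind of conclusion reached in [5, 20]. For strongly monotone $M$ in $L^2$ it is close to [9, 18], with compactness in place of smoothing. The next section shows that the positive rates in Theorem 3.2 cannot be improved in the worst case.

## 4 Limits of genuine superlinear convergence

Fix one of the classes (C1)–(C3), scaled so that $\gamma=1$. Let $e_1,e_2,\dots$ be nonnegative unit vectors with disjoint supports. Every infinite-dimensional $L^2$ space contains infinitely many, and in $R^n$ and $\ell^2$ we take the standard basis. Write $H(J)=\mathrm{span}\{e_j:j\in J\}$. Throughout the lower bound constructions,

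$$q=-e_1,\qquad z^0=e_1.$$

Given orthonormal vectors $\omega_0=e_1,p_1,\omega_1,p_2,\omega_2,\dots$, define

$$A_k:=\rho\sum_{i=1}^k\big(p_i\otimes\omega_{i-1}+\sigma\,\omega_{i-1}\otimes p_i\big), \tag{14}$$

and let $A_\infty$ be the strong limit. By Lemma 2.2 (c), each of these operators is the Cayley transform of a member of the class.

We will arrange that $\omega_i\approx|p_i|$. The solution is then close to $e_1+2\sum_i\rho^ip_i$. When the link $p_i$ is added, the answer to a linear system moves in directions that are linear in $p_i$. The next link is reached only through $|p_i|$, which is even in $p_i$. The Borsuk–Ulam theorem lets us make the two orthogonal.

### 4.1 Construction of the operator

We first need vectors that are orthogonal to past information and lie almost entirely on unused coordinates. The determinant argument in part (b) is of the kind used in online row sampling [4].

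**Lemma 4.1.** *Let finite-dimensional subspaces $X_0\subset X_1\subset\cdots$, integers $s_k\ge1$ and numbers $\tau_k\in(0,1)$ be presented one at a time. Consider the task of choosing, at step $k$,*

- *a finite index set $J_k$ that contains $1$ and all earlier sets $J_i$ and $\Lambda_i$,*
- *a set $\Lambda_k$ of $s_k$ indices outside $J_k$,*
- *a linear map $t_k:H(\Lambda_k)\to H(J_k)$ with $\|t_k\|\le\tau_k$ and $u+t_ku\perp X_k$ for all $u\in H(\Lambda_k)$.*

(a) *If $\dim H=\infty$, this can be done for all $k$.*

(b) *If $H=R^n$, $s_k=s$, $\tau_k=\tau$ and $\dim X_k\le N$, it can be done for $k=0,\dots,K$, provided that*

$$n\ge1+N+(K+1)s+2sN\tau^{-2}\ln n. \tag{15}$$

**Proof.** We may replace each $X_k$ by its projection onto the closed span of the $e_j$. Write $x_j=\langle x,e_j\rangle$, and let $x_J$ be the projection of $x$ onto $H(J)$.

Suppose that $x\mapsto x_J$ is injective on a subspace $X$. Choose a basis $\{x^i\}$ of $X$ such that the vectors $x^i_J$ are orthonormal. For $j\notin J$, put

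$$\lambda_j=\sum_i(x^i_j)^2,\qquad te_j=-\sum_ix^i_j\,x^i_J .$$

Then $e_j+te_j\perp X$, $\|te_j\|^2=\lambda_j$, and $x_j^2\le\lambda_j\|x_J\|^2$ on $X$. It therefore suffices to find $s_k$ indices outside $J$ with $\lambda_j\le\tau_k^2/s_k$.

For (a), enlarge $J$ until injectivity holds on $X_k$. Suitable indices exist because $\sum_j\lambda_j<\infty$.

For (b), let $\Gamma(X,J)\le1$ be the Gram determinant of the projections onto $H(J)$ of an orthonormal basis of $X$. Start with $X=\{0\}$, $J=\{1\}$ and $\Gamma=1$. Adding an index $j$ to $J$ multiplies $\Gamma$ by $1+\lambda_j$.

We claim that when $X$ gains one dimension, adding at most one index keeps $\Gamma$ from falling by more than a factor $n$. Take a new unit vector orthogonal to $X$, and subtract an element of $X$ to obtain $x$ with $x_J\perp X$. Then $\|x\|\ge1$, and enlarging $X$ alone multiplies $\Gamma$ by $\|x_J\|^2$. If $\|x_J\|^2<1/n$, some $j\notin J$ has $x_j^2\ge1/n$. Adding both $j$ and $x$ multiplies $\Gamma$ by

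$$(1+\lambda_j)\min_{x'\in X}\big(\|x_J-x'_J\|^2+(x_j-x'_j)^2\big)\ge x_j^2 .$$

The inequality follows from $\|x_J-x'_J\|\ge\|x'_J\|$, from $|x_j|\le|x_j-x'_j|+\sqrt{\lambda_j}\|x'_J\|$, and from Cauchy–Schwarz. This proves the claim.

At step $k$, enlarge $X$ to $X_k$ in this way. Next, add indices with $\lambda_j>\tau^2/s$, one at a time, until none remains. Call the result $J_k$, take any $s$ other indices as $\Lambda_k$, and add them to $J$.

If $N'$ indices are added in total because $\lambda_j>\tau^2/s$, then $(1+\tau^2/s)^{N'}\le n^N$. So $N'\le2sN\tau^{-2}\ln n$. By (15), we never run out of indices. □

Now fix a deterministic Newton-type method on the class, with its systems written in the form (7). Fix also numbers $\theta_k\in(0,1)$. Let $T_k$ be the map (3) for $A_k$, and let $\zeta_k$ be its fixed point. In particular, $\zeta_0=e_1$. Put $X_{-1}=\{0\}$ and $p_0=0$.

**Procedure 2.** (Stage $k$, which constructs $p_{k+1}$ and $\omega_{k+1}$)

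**Step 1:** Run the method on $A_k$. Let $v^1,\dots,v^k$ be the solutions of its first $k$ systems, and let $z^k$ be its output after round $k$. Let $(B,C,f)$ be the data of its next system, of width $\nu$. Put $R=(B+CA_k)^{-1}$, and let $S_{ab}$, $1\le a,b\le2\nu$, be the blocks of $RC$.

**Step 2:** Let $X_k$ be spanned by $X_{k-1}$, the vectors $p_k,\omega_k,|\zeta_k|,z^k$, all $S_{ab}\omega_k$, and the components of $v^1,\dots,v^k$ and $Rf$.

**Step 3:** Apply Lemma 4.1 with some $s_k\ge4\nu^2+2$ and with $\tau_k=(1-\rho)\theta_k/3$. Put $Eu=u+t_ku$.

**Step 4:** Choose a unit vector $u\in H(\Lambda_k)$ such that

$$\langle E|u|,\,SEu\rangle=0\quad\text{for }S=I\text{ and all }S=S_{ab}. \tag{16}$$

Set $p_{k+1}=Eu/\|Eu\|$ and $\omega_{k+1}=E|u|/\|E|u|\|$.

The left-hand sides in (16) are $4\nu^2+1$ continuous odd functions of $u$. So $u$ exists by the Borsuk–Ulam theorem. The two new vectors are orthogonal to each other and to $X_k$. Since $t_k$ maps into the orthogonal complement of $H(\Lambda_k)$, the angle between a nonzero vector and its image under $E$ is at most $\arctan\tau_k$. Thus

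$$\|p_{k+1}-u\|\le\tau_k,\qquad\|\omega_{k+1}-|u|\|\le\tau_k. \tag{17}$$

**Lemma 4.2.** *The first $k$ rounds of the method are the same on $A_k$ and on every constructed $A_i$ with $k<i\le\infty$.*

**Proof.** We show by induction that $\omega_k$ is orthogonal to all components of $v^1,\dots,v^k$, and obtain the lemma along the way. For $k=0$ there is nothing to prove.

Assume this for $k$. For $i>k$, the vectors $p_i$ and $\omega_i$ are orthogonal to $X_k$. Hence $A_i-A_k$ annihilates all these components. Round by round, the method poses the same systems on $A_i$ and receives the same first $k$ answers.

In particular, on $A_{k+1}$ its next system has the data $(B,C,f)$ of Step 1. The solution satisfies

$$v^{k+1}=Rf-RC(A_{k+1}-A_k)v^{k+1}. \tag{18}$$

The range of $A_{k+1}-A_k$ is spanned by $p_{k+1}$ and $\omega_k$. So every component of $v^{k+1}$ lies in $X_k+\mathrm{span}\{S_{ab}p_{k+1}\}$. By (16), $\omega_{k+1}$ is orthogonal to this space, which also contains the components of $v^1,\dots,v^k$. □

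Put $h_k=|\zeta_k|-q$ and $g_k=\langle\omega_k,h_k\rangle$, so that $g_0=2$.

**Lemma 4.3.** *At every stage, $g_k>0$ and*

$$\|\zeta_{k+1}-\zeta_k-\rho g_kp_{k+1}\|\le\theta_k\rho g_k,\qquad|g_{k+1}-\rho g_k|\le\theta_k\rho g_k. \tag{19}$$

**Proof.** Assume inductively that $g_k>0$. Since $\zeta_k=A_kh_k+e_1$, both $\zeta_k$ and $h_k$ lie in $H(J_k)\cap X_k$. Let $\zeta=\zeta_k+\rho g_ku$. The two terms have disjoint supports, so $|\zeta|-q=h_k+\rho g_k|u|$.

We have $A_{k+1}h_k=A_kh_k+\rho g_kp_{k+1}$ and $A_{k+1}\omega_{k+1}=0$. Hence

$$T_{k+1}(\zeta)-\zeta=\rho g_k(p_{k+1}-u)+\rho g_kA_{k+1}(|u|-\omega_{k+1}).$$

By (17), this vector has norm at most $2\tau_k\rho g_k$. Since $T_{k+1}$ is a $\rho$-contraction,

$$\|\zeta_{k+1}-\zeta\|\le\frac{2\tau_k\rho g_k}{1-\rho}=\tfrac23\theta_k\rho g_k .$$

Together with (17), this gives the first inequality in (19). Since $|\cdot|$ is nonexpansive, it also gives

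$$\|h_{k+1}-h_k-\rho g_k\omega_{k+1}\|\le\theta_k\rho g_k .$$

Take the inner product with $\omega_{k+1}$, which is orthogonal to $h_k$. We obtain the second inequality, and hence $g_{k+1}>0$. □

### 4.2 Deterministic methods

**Theorem 4.1.** *Let $\dim H=\infty$ and $\varepsilon\in(0,1)$. For each of the classes (C1)–(C3) and every deterministic Newton-type method on it, there is an operator $M$ in the class such that*

$$\|z^k-z^*\|\ge(1-\varepsilon)\rho^k\|z^0-z^*\|>0\qquad\text{for all }k\ge0. \tag{20}$$

**Proof.** Let $\delta\in(0,1)$. Run Procedure 2 for all $k$ with $\theta_k=\delta2^{-k-1}$, and take $A=A_\infty$. By (19),

$$2(1-\delta)\rho^i\le g_i\le2e^\delta\rho^i. \tag{21}$$

So $\{\zeta_k\}$ converges. Its limit is the fixed point $z^*$ for $A$, because $A_k\to A$ strongly and $\|A_k\|\le\rho$.

Let $G_k=\rho(\sum_{i\ge k}g_i^2)^{1/2}$. Summing (19) gives

$$\Big\|z^*-\zeta_k-\sum_{i\ge k}\rho g_ip_{i+1}\Big\|\le\delta G_k .$$

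By Lemma 4.2, the output $z^k$ on $A$ is the one used at stage $k$. So $z^k-\zeta_k$ lies in $X_k$, and it is orthogonal to every $p_{i+1}$ with $i\ge k$. Since also $z^0=\zeta_0$, we get

$$\|z^k-z^*\|\ge(1-\delta)G_k>0,\qquad\|z^0-z^*\|\le(1+\delta)G_0 .$$

By (21), $G_k\ge(1-\delta)e^{-\delta}\rho^kG_0$. Now choose $\delta$ small. □

Together with (5), this shows that the minimax relative error after $k$ rounds is exactly $\rho^k$. For class (C3) it gives the exact worst-case cost of a proximal point subproblem with parameter $\mu$. Reducing the error by a factor $\eta\in(0,1)$ takes $\lceil\ln(1/\eta)/\mathrm{arsinh}(\mu/L)\rceil$ rounds.

**Theorem 4.2.** *Let $H=R^n$ with $n\ge2$, let $0<\theta\le1/2$, and suppose that*

$$k+1\le\frac{(1-\rho)^2\theta^2}{1400\,\nu^4}\cdot\frac n{\ln n}. \tag{22}$$

*For each of the classes (C1)–(C3) and every deterministic Newton-type method on it with widths at most $\nu$, there is a matrix in the class such that*

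$$\|z^k-z^*\|\ge\frac{1-\rho}2\big((1-\theta)\rho\big)^k\|z^0-z^*\|>0 .$$

**Proof.** Run stages $0,\dots,k$ with $\theta_i=\theta$ and $s_i=6\nu^2$. By Lemma 4.2, each stage adds at most $4+4\nu+4\nu^2\le12\nu^2$ dimensions in Step 2. With $N=12\nu^2(k+1)$ and $K=k$, the right-hand side of (15) is at most

$$(k+1)\Big(19\nu^2+\frac{1296\,\nu^4\ln n}{(1-\rho)^2\theta^2}\Big).$$

By (22) this is at most $n$, so the construction can be completed.

Take $A=A_{k+1}$, so that $z^*=\zeta_{k+1}$. Since $z^k,\zeta_k\in X_k$, (19) gives

$$\|z^k-z^*\|\ge\langle p_{k+1},\zeta_{k+1}-\zeta_k\rangle\ge(1-\theta)\rho g_k\ge\rho\big((1-\theta)\rho\big)^k .$$

On the other hand, $r(z^0)=\|2Ae_1\|=2\rho$. Therefore $0<\|z^0-z^*\|\le2\rho/(1-\rho)$. □

For a fixed class and width, and $k+1=o(n/\ln n)$, we can let $\theta\to0$. So no worst-case superlinear phase begins in this range, even when $L/\mu$ is close to $1$.

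### 4.3 Randomized methods and nondegenerate solutions

The solutions constructed so far may be degenerate. We now obtain a nondegenerate solution and allow randomization, at the price of slightly inexact answers.

Let $H=\ell^2$. A *randomized inexact method* is as in Definition 2.2, with three changes.

- Its choices and outputs are measurable functions of a random seed and of the earlier answers. Operators are chosen strongly measurably.
- Each system (6) is invertible for every member of the class.
- With each system it chooses a tolerance $\eta>0$, and it must accept any answer $(d,y,y')$ that satisfies

$$Bd+Cy+C'y'=f,\qquad\|y-Md\|+\|y'-M^*d\|\le\eta\|d\|. \tag{23}$$

**Theorem 4.3.** *Let $H=\ell^2$ and $\varepsilon\in(0,1)$. For each of the classes (C1)–(C3) and every randomized inexact method on it, there is an operator $M$ in the class, independent of the seed, with the following properties. The solution is nondegenerate, and for suitable answers satisfying (23), the estimate (20) holds with probability at least $1-\varepsilon$.*

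**Proof.** We divide the indices $2,3,\dots$ into consecutive blocks of even size. If the $i$th block is $\{N+1,\dots,N+2s\}$, we take

$$p_i=\frac1{\sqrt{2s}}\sum_{l=1}^s\pm(e_{N+2l-1}-e_{N+2l}),\qquad\omega_i=|p_i|. \tag{24}$$

The sizes and signs are chosen below. These vectors are orthonormal. Substitution in (3) shows that the fixed point for $A=A_\infty$ is

$$z^*=e_1+2\sum_{i\ge1}\rho^ip_i ,$$

which has no zero entry.

In the *ideal run*, round $i$ receives the exact answer for $A_i$. Let $v^i=(v',v'')$ be the corresponding solution of (7), and let $\nu_i$ and $\eta_i$ be the width and the tolerance. For this answer,

$$y-Md=(I+M)(A-A_i)v',\qquad y'-M^*d=\sigma(I+M^*)(A-A_i)v''.$$

Moreover, $\|I+M\|\le2/(1-\rho)$ and $\|v^i\|\le\sqrt2\|d\|/(1-\rho)$. So the answer satisfies (23) whenever

$$\|(A-A_i)v^i\|\le\eta'_i\|v^i\|,\qquad\eta'_i:=(1-\rho)^2\eta_i/4. \tag{25}$$

Suppose that the first $k$ blocks have been fixed. Then the seed determines the ideal run up to and including the choice of system $k+1$ and its tolerance. We claim that block $k+1$ can be chosen so that, with probability at least $1-\varepsilon2^{-k-1}$,

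$$\sum_a|\langle\omega_{k+1},v^i_a\rangle|\le2^{-k-2}\eta'_i\|v^i\|\qquad(i\le k+1), \tag{26}$$

$$\sum_a|\langle p_{k+1},v^i_a\rangle|\le2^{-k-2}\eta'_i\|v^i\|,\qquad|\langle p_{k+1},z^i\rangle|\le2\varepsilon\rho^{k+1}\qquad(i\le k). \tag{27}$$

Here $a$ runs over the $2\nu_i$ components of $v^i$.

To prove the claim, fix the seed, choose the signs in (24) independently and uniformly, and let $s\to\infty$. For every fixed $x\in\ell^2$, both $|\langle p_{k+1},x\rangle|$ and $|\langle\omega_{k+1},x\rangle|$ are at most $\langle\omega_{k+1},|x|\rangle$, which tends to $0$. This settles all the conditions with $i\le k$.

For $i=k+1$, define $R$ and $S_{ab}$ from the next system as in Procedure 2, and write $v=v^{k+1}$. We may assume $f\ne0$. By (18), $\|Rf\|\le(1+\|RC\|)\|v\|$, and

$$\frac{|\langle\omega_{k+1},v_a\rangle|}{\|v\|}\le(1+\|RC\|)\frac{|\langle\omega_{k+1},(Rf)_a\rangle|}{\|Rf\|}+\sum_b\Big(|\langle\omega_{k+1},S_{ab}\omega_k\rangle|+|\langle\omega_{k+1},S_{ab}p_{k+1}\rangle|\Big).$$

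The terms without $p_{k+1}$ tend to $0$ as before. Since $\omega_{k+1}$ does not depend on the signs, the mean square of $\langle\omega_{k+1},S_{ab}p_{k+1}\rangle$ is at most $\|S_{ab}\|^2/s$.

Thus, for each seed, (26) and (27) hold with probability tending to one over the signs. By dominated convergence and Fubini's theorem, some $s$ and some fixed signs satisfy the claim.

With probability at least $1-\varepsilon$, (26) and (27) hold for all $k$. On this event,

$$\|(A-A_i)v^i\|\le\sum_a\Big(\sum_{j\ge i}|\langle\omega_j,v^i_a\rangle|+\sum_{j>i}|\langle p_j,v^i_a\rangle|\Big)\le\eta'_i\|v^i\| ,$$

which is (25). Now answer each round $i$ with $A_i$ if that answer satisfies (23), and exactly otherwise. On the above event, the actual run is the ideal run. By (27),

$$\|z^k-z^*\|^2\ge\sum_{j>k}\langle p_j,z^*-z^k\rangle^2\ge(1-\varepsilon)^2\sum_{j>k}4\rho^{2j}=(1-\varepsilon)^2\rho^{2k}\|z^0-z^*\|^2 .\qquad\square$$

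The problem in Theorem 4.3 is affine and strongly monotone, has an error bound, and has a strictly complementary solution. It therefore meets every hypothesis of [20] other than finite dimension. The proof does not cover randomized methods with exact answers.

Finally, we combine the upper and lower bounds.

**Corollary 4.1.** *Let $\dim H=\infty$ and $0<\mu\le L$. Consider the LCPs whose operator is self-adjoint and strongly monotone, with essential spectrum in $[\mu,L]$. The smallest rate per round that a deterministic Newton-type method can guarantee on all of them is*

$$\frac{\sqrt L-\sqrt\mu}{\sqrt L+\sqrt\mu}.$$

*Algorithm 1 with $\gamma=\sqrt{\mu L}$ attains this rate with one linear system per round. In particular, such a method with genuine superlinear convergence on the whole family exists if and only if $\mu=L$.*

**Proof.** The Cayley transform is self-adjoint. So $\|A\|_e$ is the maximum of $|\gamma-\lambda|/(\gamma+\lambda)$ over the essential spectrum of $M$, which is at most the stated number. Theorem 3.2 gives the upper bound. If $\mu<L$, the family contains class (C1), and Theorem 4.1 gives the lower bound. By Remark 2.1, the result is the same whether the error is measured in $x$ or in $z$. □
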